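\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{lma}{Lemma}
\newtheorem{prop}{Proposition}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\sN}{\mathcal{N}}
\newcommand{\sD}{\mathcal{D}}
\newcommand{\sP}{\mathcal{P}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\bg}{\overline{\gamma}}

\begin{document}
\title{Offloading with Arbitrary Cooperation: Gaussian Relay Network Capacity to Within a Gap Set by the Active Transmitters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much traffic a base station (BS) can offload when its users may interfere with one another and cooperate through arbitrary codes. The network is Gaussian, with any topology and any number of users and antennas. Its schedule is fixed once the gains are known, $K$ antennas are active on average, and no receiver has a signal-to-noise ratio above $\Lambda$. We show that the capacity from the BS to a user is within $K(\ln(4+\ln(1+\Lambda))+4)$ nats of an explicit minimum cut, regardless of the number of users. The same gap holds for the whole region of private-packet rates, as a total over all users. For a packet common to $d$ users, our achievable rate loses a further $K\ln d$ nats. The gap is asymptotically tight for our formula, and the cut-set bound has no such guarantee. We then consider independent Rayleigh fading with $N$ users, $M$ BS antennas and at most $J$ users transmitting at once. For fixed $M$ and a fixed rate below the ergodic capacity of a link, we find the optimal BS airtime to first order. It is inversely proportional to $M\ln(J\ln N)$.
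\end{abstract}

\section{Introduction}
Device-to-device relaying lets a base station (BS) stop transmitting a packet well before its deadline. Ewaisha and Tepedelenlio\u{g}lu \cite{ET} maximize the time freed in this way when a single user decodes the packet and repeats it. Related decode-and-forward multicast protocols are analyzed in \cite{KEW,SCK,MAKG}. Users can also forward signals that they cannot decode, and several of them can transmit together. The limit of offloading is therefore set by the capacity of a Gaussian relay network, in which a few of the many users are on the air at any moment.

The known approximations of this capacity deteriorate as users are added. The schemes of \cite{ADT,NNC,DDF}, and their half-duplex version \cite{CTKS}, approach the cut-set bound to within a gap linear in the number of users $N$. Kolte, \"Ozg\"ur and El Gamal \cite{KOE}, whose result is the closest to ours, obtain a gap of order $r\ln(N/r)$ when the relevant cuts have rank $r\ll N$. Niesen and Diggavi \cite{ND} removed the dependence on $N$ for the symmetric diamond network and asked about general networks. In general, a linear gap to the cut-set bound is unavoidable \cite{CO,WO}, and a recent preprint shows that the exact capacity is uncomputable \cite{Unc}.

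We show that the number of users can be replaced by the average number $K$ of active transmit antennas, at the price of a doubly logarithmic factor in the signal-to-noise ratio (SNR). For schedules that depend only on the gains, our contributions are the following.
\begin{itemize}
\item A finite-blocklength converse for arbitrary interactive codes. It replaces the sum of the receivers' Gram matrices in the cut-set bound by a common upper bound on them (Theorem \ref{T:conv}).
\item An approximation, to within $K(\ln\ln{\rm SNR}+O(1))$ at high SNR, of the capacity to one user and of the capacity region for private packets. For a common packet, the lower bound loses an additional $K$ times the logarithm of the number of destinations (Theorems \ref{T:cap} and \ref{T:priv}).
\item The optimal BS airtime over all codes, to first order as $N\to\infty$, under independent Rayleigh fading and at rates below the ergodic link capacity (Theorem \ref{T:ray}).
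\end{itemize}
The new gap is the smaller one when $N$ is much larger than $K\ln{\rm SNR}$.

\section{System Model}
The BS is node $0$ and the users form the set $\sN=\{1,\dots,N\}$. Each node has finitely many antennas. A slot consists of $n$ complex channel uses, during which the channel is constant and known to all nodes. Rates are in nats per channel use. We write $H^*$ for the conjugate transpose, $\|H\|$ for the operator norm and $\preceq$ for the semidefinite order.

\subsection{Packet Arrival Model}
As in \cite{ET}, a packet arrives at the start of each slot with probability $\lambda>0$, independently of everything else, and expires when the slot ends. It carries $nR$ nats and is uniformly distributed. In Theorem \ref{T:priv} only, the BS instead holds an independent packet of $nR_j$ nats for each user $j$.

\subsection{Packet Service Model}
The network has finitely many \emph{modes}. In mode $s$, a given set of $K_s$ antennas transmits a vector $X\in\mathbb C^{K_s}$ and node $j$ receives
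\begin{equation}
Y_j=H_{j,s}X+Z_j .
\end{equation}
The noises $Z_j\sim\CN(0,I)$ are independent across nodes and channel uses. The matrices $H_{j,s}$ are arbitrary. In particular, a half-duplex node has $H_{j,s}=0$ while it transmits.

A \emph{schedule} $\tau$ gives mode $s$ a fraction $\tau_s$ of the slot. We fix $\Lambda>0$ with $\|H_{j,s}\|^2\le\Lambda$ for all $j$ and $s$, and set
\begin{equation}
K\triangleq\sum_s\tau_sK_s,\qquad c\triangleq\ln(1+\Lambda),\qquad \Delta\triangleq\ln(c+4)+4 .
\end{equation}

A \emph{code} fixes the mode of each channel use in advance, in any order. A node's input is any measurable function of its past receptions, of random seeds and, for the BS, of the packets. In every realization, the energy spent by an antenna is at most the number of channel uses in which it is active. Transmit powers are thus absorbed into the gains.

A rate $R$ is \emph{achievable} for $\tau$ and $\sD\subseteq\sN$ if there are codes whose rates tend to $R$, whose mode fractions tend to $\tau$, and for which all users in $\sD$ decode with probability tending to one as $n\to\infty$. The largest such rate is $C(\tau,\sD)$. Achievable private rates $(R_j)_{j\in\sN}$ are defined in the same way.

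\section{Problem Formulation}
\subsection{Objective Function}
In each slot $k$ that has a packet, a \emph{policy} uses the current gains and the history to choose, possibly at random, a schedule and a set $\sD(k)$ for which $R$ is achievable. In the other slots $\sD(k)=\emptyset$. Let $\mu(k)$ be the fraction of slot $k$ in which some BS antenna is active. The offloading factor of \cite{ET}, taken here in expectation, is
\begin{equation}
\liminf_{k'\to\infty}\frac1{k'}\sum_{k=1}^{k'}\E[1-\mu(k)] .
\label{E:obj}
\end{equation}

\subsection{Constraints}
User $i$ must receive a fraction $q_i$ of the packets, that is,
\begin{equation}
\liminf_{k'\to\infty}\frac1{k'}\sum_{k=1}^{k'}\Pr[i\in\sD(k)]\ge\lambda q_i .
\label{E:qos}
\end{equation}
We denote by $\Omega$ the supremum of \eqref{E:obj} subject to \eqref{E:qos}.

\subsection{Degrees of Freedom}
The decisions in a slot are the schedule, the served set and the code. The next quantity will allow us to eliminate the code.

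A \emph{cut} is a set $A\subseteq\sN$ of receivers. A superscript $A$ means that the coordinates of the transmit antennas owned by $A$ are deleted. Thus $H^A_{j,s}$ is the channel to node $j$ from the active antennas outside $A$. We let $K^A\le K$ be the average number of these antennas. The \emph{envelope value} of the cut is
\begin{equation}
\Phi(A)\triangleq\sum_s\tau_s\phi_s(A),\qquad
\phi_s(A)\triangleq\min\Big\{\ln\det\Xi:\ \Xi\succeq I+(H^A_{j,s})^*H^A_{j,s}\ \text{ for all } j\in A\Big\},
\label{E:phi}
\end{equation}
with $\phi_s(A)=0$ if $A$ is empty or no antenna outside $A$ is active. The minimum is attained because $\Xi\succeq I$ makes the sublevel sets compact.

The cut-set bound with independent Gaussian inputs uses the matrix $I+\sum_{j\in A}(H^A_{j,s})^*H^A_{j,s}$, which grows whenever a receiver is duplicated. The envelope value does not. With one active antenna, $\phi_s(A)$ is the capacity of the best link into $A$, a quantity used for diamond networks in \cite{NOF}.

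\section{Proposed Solution}
\subsection{Approach}
Many receivers are better than a few because their independent noises can be averaged. For the converse we give the noises a small common component, which averaging cannot remove. We show that this has a limited effect on the success probability, because the nodes exchange a limited amount of information about their noises.

Correlating noises in a converse goes back to Sato \cite{Sato}, whose receivers do not cooperate. We differentiate in the correlation as in Slepian's inequality \cite{Slep}. We bound the derivative through the product structure of interactive protocols, in the spirit of the Fisher information bounds of \cite{BHO}. For one relay, Liu and \"Ozg\"ur \cite{LO} compare noise levels by reverse hypercontractivity.

For achievability we use coarse quantization, as in \cite{KOE}. The new step is to show that a total quantization rate of $O(K)$ can be distributed among the users so that it serves all cuts at once.

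\subsection{Applying Gaussian Interpolation}
\begin{lma}\label{L:ratio}
For $\Sigma\succ0$, the logarithm of the density ratio of $\CN(x,\Sigma)$ to $\CN(0,I+\Sigma)$ is everywhere at most $\ln\det(I+\Sigma^{-1})+\|x\|^2$.
\end{lma}
\begin{proof}
At $v=x+\Sigma^{1/2}w$ the logarithm equals $\ln\det(I+\Sigma^{-1})+v^*(I+\Sigma)^{-1}v-\|w\|^2$. The matrix $(I+\Sigma)^{-1/2}[\,I\ \ \Sigma^{1/2}\,]$ has orthonormal rows, so $v^*(I+\Sigma)^{-1}v\le\|x\|^2+\|w\|^2$.
\end{proof}

Fix a cut $A$ and a deterministic code that uses each mode $s$ exactly $n\tau_s$ times. Let $\omega$ denote all the packets. Assign some of the packets to users in $A$, and let $F$ be the event that each of these is decoded by its assigned user. At channel use $t$, write $H_{j,t}$ for the channel matrix and $\Xi_t$ for a minimizer in \eqref{E:phi}.

For $0\le\rho<1/2$, the \emph{$\rho$-network} runs the same code on the receptions
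\begin{equation}
Y_{j,t}=H_{j,t}V_t+\mathbf 1\{j\in A\}\sqrt\rho\,H^A_{j,t}\Xi_t^{-1/2}W'_t+\tilde Z_{j,t},
\qquad V_t\triangleq X_t+\sqrt{\rho/\Lambda}\;W_t .
\label{E:aux}
\end{equation}
Here $W_t$ and $W'_t$ are standard complex Gaussian vectors, $\tilde Z_{j,t}\sim\CN(0,\Sigma_{j,t})$, all of them are independent, and
\[
B_{j,t}\triangleq\big[\,\Lambda^{-1/2}H_{j,t}\quad \mathbf 1\{j\in A\}H^A_{j,t}\Xi_t^{-1/2}\,\big],\qquad
\Sigma_{j,t}\triangleq I-\rho B_{j,t}B_{j,t}^* .
\]
Both blocks of $B_{j,t}$ have norm at most one. Hence $B_{j,t}B_{j,t}^*\preceq2I$ and $\Sigma_{j,t}\succeq(1-2\rho)I$. The total noise at each node is still $\CN(0,I)$, and $\rho=0$ gives the true network. The noise $W_t$ is added to each transmit antenna separately, before the signals interfere. This is what preserves a product structure in the next proof.

\begin{lma}\label{L:interp}
Let $e^{-u(\rho)}$ be the probability of $F$ in the $\rho$-network, and suppose $u(0)<\infty$. Then for $0<\rho<1/2$,
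\[
(1-2\rho)\,u(\rho)\le u(0)+2\rho nK\big[2+\ln(1+\Lambda/\rho)\big].
\]
\end{lma}
\begin{proof}
\emph{Step 1: the derivative.} The total noises $Y_{j,t}-H_{j,t}X_t$ at time $t$ have joint covariance $I+\rho O_t\succeq(1-2\rho)I$. The matrix $O_t$ has blocks $B_{j,t}B_{l,t}^*$ for $j\ne l$ and zero diagonal blocks. The event $F$ is a fixed measurable set of values of $\omega$ and the total noises. Therefore $u$ is finite and continuously differentiable on $[0,1/2)$.

Fix $\rho>0$ and let $\Sigma_t$ be the block-diagonal covariance of $(\tilde Z_{j,t})_j$. Replacing $\Sigma_t$ by $\Sigma_t+\delta O_t$ in \eqref{E:aux} gives the total noises the law that they have in the $(\rho+\delta)$-network. Differentiate the Gaussian density of $\tilde Z$ at $\delta=0$. Since $\tr(\Sigma_t^{-1}O_t)=0$, we obtain
\begin{equation}
-u'(\rho)=\E_F\sum_t\sum_{j\ne l}\xi_{j,t}^*\xi_{l,t},\qquad
\xi_{j,t}\triangleq B_{j,t}^*\Sigma_{j,t}^{-1}\tilde Z_{j,t},
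\label{E:der}
\end{equation}
where $\E_F$ is the expectation conditioned on $F$.

\emph{Step 2: conditional independence.} Let $\Theta=(\omega,W',V)$ and $\tilde Z_j=(\tilde Z_{j,t})_t$. By \eqref{E:aux}, the inputs and decisions of node $j$ are functions of $(\Theta,\tilde Z_j)$. Its inputs at time $t$ involve $V$ only through $V_1,\dots,V_{t-1}$. Given $(\omega,W',\tilde Z)$, the density of $V$ is therefore
\begin{equation}
\prod_t\ \prod_{a\text{ active at }t}\psi(v_{t,a}-x_{t,a}),
\label{E:dens}
\end{equation}
where $\psi$ is the density of $\CN(0,\rho/\Lambda)$. For fixed $\Theta$, each factor depends only on the $\tilde Z_j$ of the node that owns antenna $a$. The indicator of $F$ and the prior density of $\tilde Z$ also factor over the nodes. So the vectors $\tilde Z_j$ are independent given $\Theta$ and $F$.

Put $\bar\xi_{j,t}=\E_F[\xi_{j,t}|\Theta]$. The conditional expectation of the inner sum in \eqref{E:der} is
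\[
\Big\|\sum_j\bar\xi_{j,t}\Big\|^2-\sum_j\|\bar\xi_{j,t}\|^2\ \ge\ -\sum_j\|\bar\xi_{j,t}\|^2 .
\]
Let $G$ be the vector that stacks all the $\Sigma_{j,t}^{-1/2}\tilde Z_{j,t}$. Its unconditional law $\nu_0$ is standard Gaussian. Since $\|B_{j,t}^*\Sigma_{j,t}^{-1/2}\|^2\le2/(1-2\rho)$,
\begin{equation}
u'(\rho)\le\frac{2}{1-2\rho}\,\E_F\big\|\E_F[G|\Theta]\big\|^2 .
\label{E:mean}
\end{equation}

\emph{Step 3: the information in $\Theta$.} A law $\nu$ with mean $b$ satisfies $D(\nu\|\nu_0)\ge\|b\|^2$. This is the Donsker--Varadhan inequality for the function $g\mapsto2\,{\rm Re}(b^*g)$.

Let $Q$ be the law under which $(\omega,W',G)$ keeps its distribution and $V$ is independent of it, with independent $\CN(0,1+\rho/\Lambda)$ entries. The vector $V$ has $nK$ entries and the total transmitted energy is at most $nK$. By \eqref{E:dens} and Lemma \ref{L:ratio}, the law of $(\Theta,G)$ has log-density at most $nK[1+\ln(1+\Lambda/\rho)]$ with respect to $Q$. Conditioning on $F$ adds at most $u(\rho)$. The chain rule for divergence now gives
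\[
\E_F\big\|\E_F[G|\Theta]\big\|^2\le\E_F\,D\big({\rm law}(G|\Theta,F)\,\|\,\nu_0\big)
\le D\big({\rm law}(\Theta,G|F)\,\|\,Q\big)\le u(\rho)+nK\big[1+\ln(1+\Lambda/\rho)\big].
\]
Together with \eqref{E:mean}, this says
\[
\frac{d}{d\rho}\big[(1-2\rho)u(\rho)\big]\le2nK\big[1+\ln(1+\Lambda/\rho)\big].
\]
We integrate, using $\int_0^\rho\ln(1+\Lambda/x)\,dx=\rho\ln(1+\Lambda/\rho)+\Lambda\ln(1+\rho/\Lambda)\le\rho\ln(1+\Lambda/\rho)+\rho$.
\end{proof}

\begin{thm}\label{T:conv}
Suppose that a code of length $n$ with schedule $\tau$ delivers packets of total size $L$ nats to assigned users in $A$, all correctly with probability at least $p>0$. Then for every $0<\rho<1/2$,
\begin{equation}
\frac Ln\le\Phi(A)+K^A\Big[1+\ln\Big(1+\frac1\rho\Big)\Big]
+\frac{2\rho K}{1-2\rho}\Big[2+\ln\Big(1+\frac\Lambda\rho\Big)\Big]+\frac{\ln(1/p)}{n(1-2\rho)} .
\label{E:conv}
\end{equation}
In particular, $L/n\le\Phi(A)+K\Delta+(2/n)\ln(1/p)$.
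\end{thm}
\begin{proof}
Fix the random seeds so that the success probability is at least $p$. Thus $u(0)\le\ln(1/p)$. In the $\rho$-network, the inputs of the nodes outside $A$ reach $A$ only through
\[
U_t\triangleq X_t^A+\sqrt\rho\,\Xi_t^{-1/2}W'_t ,
\]
and all inputs and receptions are functions of $(\omega,W,\tilde Z,U)$. Let $Q'$ be the law under which each $U_t$ is instead drawn independently from $\CN(0,I+\rho\Xi_t^{-1})$. By induction on $t$, the receptions in $A$ are functions of $(W,\tilde Z,U)$ alone. Under $Q'$ they are independent of $\omega$, so $Q'(F)\le e^{-L}$.

By Lemma \ref{L:ratio}, the log-density of the $\rho$-network with respect to $Q'$ is at most
\[
\sum_t\Big[\ln\det(I+\Xi_t/\rho)+\|X^A_t\|^2\Big]\le n\Phi(A)+nK^A\big[1+\ln(1+1/\rho)\big],
\]
where we used $I\preceq\Xi_t$. Hence $L-u(\rho)$ is at most the right-hand side, and Lemma \ref{L:interp} gives \eqref{E:conv}.

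For the last claim take $\rho=1/(2m)$ with $m=c+4$. Then $1+\ln(1+2m)\le\ln m+2$. The third term of \eqref{E:conv} is at most $K(m-2+\ln2m)/(m-1)\le2K$.
\end{proof}

\subsection{``Select-and-Quantize'' Algorithm}
We describe the resolution at which user $j$ processes its reception in mode $s$ by a matrix $P_{j,s}$ with $0\preceq P_{j,s}\preceq I/2$. Let $\sP$ be the compact convex set of families $P=(P_{j,s})$ that also satisfy $\sum_{j\in\sN}\tr P_{j,s}\le K_s$ in each mode. Define
\begin{equation}
f_P(A)\triangleq\sum_s\tau_s\ln\det\Big(I+\sum_{j\in A}(H^A_{j,s})^*P_{j,s}H^A_{j,s}\Big).
\label{E:f}
\end{equation}
This function is concave in $P$. It is also submodular in $A$, as observed in \cite{PE}. Indeed, take independent standard Gaussian inputs, and let $\hat Y_j$ be $P_{j,s}^{1/2}H_{j,s}X$ plus independent standard noise. The term of mode $s$ is then
\[
I(X_{A^c};\hat Y_A|X_A)=h(X_A,\hat Y_A)-\sum_{j\in A}\big[h(X_j)+h(\hat Y_j|X)\big],
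\]
where $A^c$ includes the BS. This is a joint entropy minus an additive function.

We first serve a nested family of cuts. Algorithm \ref{Alg} treats one mode, whose index is suppressed in the matrices. It keeps a receive direction only if that direction more than doubles a determinant. This potential is familiar from online row sampling \cite{CMP}. Here columns are also deleted as the cut grows.

\begin{algorithm}
\caption{Select-and-Quantize, for one mode and the user order $1,\dots,N$}
\label{Alg}
\begin{algorithmic}[1]
\STATE Let $\Gamma$ be the $K_s\times K_s$ zero matrix.
\FOR{$j=1,\dots,N$}
\STATE Set $A=\{1,\dots,j\}$ and $\Pi_j=0$.
\WHILE{some unit vector $v$ has $\Pi_jv=0$ and $v^*H_j^A(I+\Gamma^A)^{-1}(H_j^A)^*v>1$}
\STATE Add $vv^*$ to $\Pi_j$, and add $H_j^*vv^*H_j$ to $\Gamma$.
\ENDWHILE
\STATE Set $P_j=\Pi_j/(2c+2)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lma}\label{L:chain}
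Running Algorithm \ref{Alg} in every mode gives $P\in\sP$ with $f_P(A)\ge\Phi(A)-K\ln(4c+4)$ for every $A=\{1,\dots,i\}$, $0\le i\le N$.
\end{lma}
\begin{proof}
Fix a mode with $K_s\ge1$ and let $b$ be the number of selected vectors. The potential $\ln\det(I+\Gamma^A)$ starts at zero, and each selection raises it by more than $\ln2$. By the Schur complement formula, deleting coordinate $a$ lowers it by at most $\ln(1+\Gamma_{aa})$. The entries $\Gamma_{aa}$ never decrease. Deleting all remaining coordinates at the end returns the potential to zero. The final $\Gamma$ has trace at most $b\Lambda$, so
\[
b\ln2\le\sum_a\ln(1+\Gamma_{aa})\le K_s\ln(1+b\Lambda/K_s).
\]
Put $y=b/K_s$. If $y\ge1$, then $y\ln2\le c+\ln y\le c+y/8+\ln8-1$. Hence $y\le2c+2$ in all cases. The $\Pi_j$ are orthogonal projections of total rank $b$, so $P\in\sP$.

When user $j$ is finished, the stopping rule gives $\|(I-\Pi_j)H_j^A(I+\Gamma^A)^{-1/2}\|\le1$. Equivalently, $(H_j^A)^*(I-\Pi_j)H_j^A\preceq I+\Gamma^A$. We also have $I+(H_j^A)^*\Pi_jH_j^A\preceq I+\Gamma^A$. Adding the two,
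\[
I+(H_j^A)^*H_j^A\preceq2(I+\Gamma^A).
\]
This inequality persists when $\Gamma$ grows and when we pass to principal submatrices. So, once user $i$ is finished, $\Xi=2(I+\Gamma^A)$ is feasible in \eqref{E:phi} for $A=\{1,\dots,i\}$. At that moment $\Gamma=\sum_{j\le i}H_j^*\Pi_jH_j$, and the term of this mode in \eqref{E:f} is
\[
\ln\det\Big(I+\frac{\Gamma^A}{2c+2}\Big)\ge\ln\det\frac{\Xi}{4c+4}\ge\phi_s(A)-K_s\ln(4c+4).\qedhere
\]
\end{proof}

The next lemma passes from nested cuts to all cuts.

\begin{lma}\label{L:all}
Let $A_*\subseteq\sN$ and $w(A)=w_0+\sum_{j\in A}w_j$. If $\Phi(A)\ge w(A)$ for all $A\supseteq A_*$, then a single $P\in\sP$ satisfies $f_P(A)\ge w(A)-K\ln(4c+4)$ for all $A\supseteq A_*$.
\end{lma}
\begin{proof}
Since $f_P$ is concave and continuous in $P$, the minimax theorem gives
\[
\max_{P\in\sP}\ \min_{A\supseteq A_*}\big[f_P(A)-w(A)\big]=\min_\nu\ \max_{P\in\sP}\ \E_{A\sim\nu}\big[f_P(A)-w(A)\big],
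\]
where $\nu$ ranges over distributions on the supersets of $A_*$. Given $\nu$, let $A_\theta=\{j:\nu(j\in A)>\theta\}$ with $\theta$ uniform on $(0,1)$. These sets are nested, contain $A_*$ and have the same marginals as $\nu$. Among all distributions with given marginals, the nested one minimizes the expectation of every submodular function \cite{Lov}. Hence, for all $P$,
\[
\E_\nu[f_P(A)-w(A)]\ge\E_\theta[f_P(A_\theta)-w(A_\theta)].
\]
Order the users by decreasing marginal. Lemma \ref{L:chain} then provides a $P$ for which the right-hand side is at least $-K\ln(4c+4)$.
\end{proof}

\subsection{Optimality of the Proposed Algorithm}
We use two published coding theorems, stated here for independent inputs. To accommodate the modes, we approximate $\tau$ by rationals and treat one period of the schedule as a single use of a memoryless network.

\emph{Noisy network coding} \cite{NNC}, \cite[Ch.~18]{EK}. Let each $\hat Y_j$ be generated from $Y_j$ by a separate test channel. A rate $R$ is achievable for $\sD$ if, for all $d\in\sD$ and all cuts $A\ni d$,
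\[
R<I(X_{A^c};\hat Y_A,Y_d|X_A)-I(Y_{A^c};\hat Y_{A^c}|X,\hat Y_A,Y_d).
\]
Take standard Gaussian inputs, a constant $\hat Y_0$, and $\hat Y_j=P_{j,s}^{1/2}Y_j+(I-P_{j,s})^{1/2}\hat Z_j$ with independent standard noises $\hat Z_j$. For any $0\preceq P_{j,s}\preceq I/2$, this yields
\begin{equation}
C(\tau,\sD)\ge\min_{A\cap\sD\ne\emptyset}\Big[f_P(A)+\sum_{j\in\sN\setminus A}\sum_s\tau_s\ln\det(I-P_{j,s})\Big].
\label{E:nnc}
\end{equation}

\emph{Distributed decode--forward} \cite{DDF}. Let the auxiliary variables $U_j$ be generated from $X$, independently of the channel noise, and write $R(A)=\sum_{j\in A}R_j$. Private rates are achievable if, for all nonempty cuts $A$,
\[
R(A)<I(X_{A^c};U_A|X_A)-\sum_{j\in A}I(U_j;U_{A\cap\{1,\dots,j-1\}},X|X_j,Y_j).
\]
Take $U_j=P_{j,s}^{1/2}H_{j,s}X+\hat Z_j$. Since $U_j-P_{j,s}^{1/2}Y_j$ has covariance $I+P_{j,s}$, the $j$th subtracted term in mode $s$ is at most $\ln\det(I+P_{j,s})\le\tr P_{j,s}$. It therefore suffices that
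\begin{equation}
R(A)<f_P(A)-\sum_{j\in A}\sum_s\tau_s\tr P_{j,s}\qquad\text{for all }A\ne\emptyset .
\label{E:ddf}
\end{equation}

\begin{thm}\label{T:cap}
For every network, schedule and nonempty $\sD\subseteq\sN$, let $\Phi_\sD=\min_{A\cap\sD\neq\emptyset}\Phi(A)$. Then
\[
\Phi_\sD-K\big(\Delta+\ln|\sD|\big)\ \le\ C(\tau,\sD)\ \le\ \Phi_\sD+K\Delta .
\]
\end{thm}
\begin{proof}
The upper bound follows from Theorem \ref{T:conv}. For each $d\in\sD$, apply Lemma \ref{L:all} with $A_*=\{d\}$ and the constant function $w=\Phi_\sD$, and call the result $P^d$. Let $P\in\sP$ be the average of the $P^d$. Then $P_{j,s}\succeq P^d_{j,s}/|\sD|$, so for every $A\ni d$,
\[
f_P(A)\ge f_{P^d}(A)-K\ln|\sD|\ge\Phi_\sD-K\ln(4c+4)-K\ln|\sD| .
\]
We have $-\ln(1-x)\le x\ln4$ on $[0,1/2]$, so the double sum in \eqref{E:nnc} is at least $-K\ln4$. Finally, $\ln(16c+16)<\Delta$.
\end{proof}

Theorem \ref{T:cap} brackets the per-slot offloading problem between two linear programs. Suppose that every permitted mode has $K_s\le K_{\max}$. Let $\mu_\Phi(x)$ be the least BS airtime of a schedule with $\Phi(A)\ge x$ for all $A$ that meet $\sD$, or $\infty$ if there is none. The least BS airtime with which any code serves $\sD$ at rate $R$ lies between $\mu_\Phi(R-K_{\max}\Delta)$ and $\mu_\Phi(R+K_{\max}(\Delta+\ln|\sD|))$.

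When the users request different packets, the number of destinations disappears from the gap as well.

\begin{thm}\label{T:priv}
Every achievable vector of private rates satisfies $R(A)\le\Phi(A)+K\Delta$ for all $A$. Conversely, suppose that nonnegative rates satisfy $R(A)\le\Phi(A)+x$ for all $A$, where $x\ge0$. Then there are achievable rates $0\le R'_j\le R_j$ with
\[
\sum_{j\in\sN}(R_j-R'_j)\le x+K\Delta .
\]
\end{thm}
\begin{proof}
The first claim follows from Theorem \ref{T:conv}. For the second, take $P$ from Lemma \ref{L:all} with $A_*=\emptyset$ and $w(A)=R(A)-x$. Let $g(A)$ be the right-hand side of \eqref{E:ddf}. Then $g$ is submodular, $g(\emptyset)=0$, and
\begin{equation}
g(A)\ge R(A)-x-K\ln(4c+4)-K\ge R(A)-x-K\Delta .
\label{E:g}
\end{equation}

Because $g$ may be negative, we first remove some users. Let $A_0$ be an inclusion-maximal minimizer of $g$, so that $g(A_0)\le0$. On the subsets of $\sN'=\sN\setminus A_0$ define $g'(A)=g(A\cup A_0)-g(A_0)$. This function is submodular, vanishes at $\emptyset$ and is positive elsewhere. By Edmonds' formula for the rank of a vector in a polymatroid \cite{Edm}, there are rates $0\le R'_j\le R_j$, $j\in\sN'$, with $R'(A)\le g'(A)$ for all $A\subseteq\sN'$ and
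\[
R'(\sN')=\min_{A\subseteq\sN'}\big[g'(A)+R(\sN'\setminus A)\big]\ge R(\sN)-x-K\Delta .
\]
The inequality uses \eqref{E:g} and $g(A_0)\le0$. Set $R'_j=0$ on $A_0$.

Now silence the users in $A_0$, and let $f'_P$ be \eqref{E:f} for the remaining network. For positive semidefinite matrices, $\ln\det(I+\Gamma_1+\Gamma_2)\le\ln\det(I+\Gamma_1)+\ln\det(I+\Gamma_2)$, and restoring deleted coordinates cannot decrease $\ln\det(I+\Gamma_2)$. Hence $f_P(A\cup A_0)\le f'_P(A)+f_P(A_0)$. It follows that $g'(A)$ is at most the right-hand side of \eqref{E:ddf} in the remaining network. So $(1-\epsilon)R'$ is achievable for every $\epsilon\in(0,1)$, and therefore so is $R'$.
\end{proof}

The next examples show that the upper bound in Theorem \ref{T:cap} has the right leading term, and that $\Phi$ cannot be replaced by the cut-set bound. They are versions of the decentralized-processing network of \cite{SSSK}.

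\begin{prop}
For every integer $K\ge1$ and all large $\Lambda$, there is a network with one destination for which $C(\tau,\sD)-\Phi_\sD\ge K(\ln c-\ln\ln c-O(1))$. There is another whose cut-set bound is at least $Kc/2$, while $C(\tau,\sD)\le K(\Delta+\ln2)$.
\end{prop}
\begin{proof}
The BS and the destination have $K$ antennas each, and there are $K$ groups of $m$ single-antenna relays. A relay in group $a$ hears BS antenna $a$ with power gain $1$ and reaches destination antenna $a$ with power gain $\Lambda$. All other gains are zero. The BS transmits for a fraction $1-\epsilon$ of the slot. For each $i\le m$, the $i$th relays of all groups transmit together for a fraction $\epsilon/m$. Taking $A=\sN$ and $\Xi=2I$ shows that $\Phi_\sD\le K\ln2$.

For the first claim let $\epsilon=1/\ln c$ and $m=\lfloor\epsilon\ln(1+\Lambda/2)/\ln3\rfloor$. Use $P_{j,s}=I/2$ whenever $H_{j,s}\ne0$, and $P_{j,s}=0$ otherwise. A group with $b$ relays outside $A$ contributes
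\[
(1-\epsilon)\ln\Big(1+\frac{m-b}2\Big)+b\Big[\frac\epsilon m\ln\Big(1+\frac\Lambda2\Big)-(1-\epsilon)\ln2\Big]
\]
to \eqref{E:nnc}. The bracket is at least $\ln(3/2)$, so this expression is smallest at $b=0$. Thus $C(\tau,\sD)\ge K(1-\epsilon)\ln(1+m/2)=K(\ln c-\ln\ln c-O(1))$.

For the second claim let $\epsilon=1/2$ and $m\ge\Lambda$. With independent Gaussian inputs, a group contributes $\frac12\ln(1+m-b)+bc/(2m)$ to the cut-set value. By concavity in $b$ this is at least $c/2$. Theorem \ref{T:cap} bounds the capacity.
\end{proof}

\section{Results for Rayleigh Fading}
We now return to the common packet and to the offloading factor. The BS has $M$ antennas and each user has one. All nodes are half-duplex, and the permitted modes are those with at most $J$ active users. The channel coefficients are $\CN(0,\bg)$, independent across ordered pairs of antennas and across slots. The system of \cite{ET} has $M=J=1$. Let $C_{\rm erg}=\E\ln(1+|h|^2)$ for $h\sim\CN(0,\bg)$.

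\begin{thm}\label{T:ray}
Fix $M$, $\bg$, $\lambda$, a common delivery ratio $q_i=q\in(0,1)$ and a rate $0<R<C_{\rm erg}$. Let $\ell=\ln(J\ln N)$. As $N\to\infty$, uniformly in $1\le J\le N$,
\[
\Omega=1-\frac{\lambda qR}{M\big(\ell+O(\ln\ell)\big)} .
\]
\end{thm}
\begin{proof}
\emph{Converse.} With probability $1-O(1/N)$, every coefficient in a slot has squared modulus at most $g_+=3\bg\ln N$. Consider such a slot in which user $1$ is served with BS airtime $\mu$. For the cut $A=\sN$ we have
\[
\Phi(A)\le\mu M\ln(1+Mg_+),\qquad K^A\le\mu M,\qquad K\le J+M,
\]
and we may take $\Lambda=M(J+M)g_+$. Apply \eqref{E:conv} with $\rho=1/(J\ell^2)$ and let $n\to\infty$. Since $\ln(1+\Lambda/\rho)=O(\ell)$,
\[
R\le\mu M\big(\ell+2\ln\ell+O(1)\big)+O(1/\ell).
\]
Hence $\mu\ge R/[M(\ell+2\ln\ell+O(1))]$. By \eqref{E:qos}, such slots have expected long-run frequency at least $\lambda q-O(1/N)$. This proves the upper bound on $\Omega$.

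\emph{Achievability.} We first deliver the packet to user $1$ by coherent amplify-and-forward, as in \cite{ND}. Write $h_{ja}$ for the coefficient from BS antenna $a$ to user $j$, and $h'_{ji}$ for the coefficient from user $i$ to user $j$. Given a threshold $g$, say that user $j\ne1$ has \emph{type} $a$ if
\[
|h_{ja}|^2\ge g,\qquad |h'_{1j}|^2\ge g,\qquad |h_{jb}|^2\le g/(4M^2)\ \text{ for all }b\ne a .
\]
This event has probability $p_g=e^{-2g/\bg}(1-e^{-g/(4M^2\bg)})^{M-1}$. If $J\le N^{1/4}$, take $g=(\bg/4)\ln N$ and $J'=J$. Otherwise take $g=\bg$ and $J'=\lceil p_gJ/4\rceil$. In both cases $\ln(J'g)=\ell-O(\ln\ell)$. By the Chernoff bound, with probability $1-e^{-\Omega(\sqrt N)}$ we can choose $J'$ helpers of each type.

The BS sends a Gaussian codeword during a fraction $\mu$ of the slot. A helper $j$ of type $a$ computes
\[
Y_j/h_{ja}=X_a+\sum_{b\ne a}(h_{jb}/h_{ja})X_b+Z_j/h_{ja},
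\]
whose power is less than $\kappa=2+1/\bg$ for large $N$. It multiplies this signal by $\sqrt{g/\kappa}/h'_{1j}$, and the helpers of each type transmit together. A helper whose block would violate its energy constraint stays silent, which has vanishing probability as $n\to\infty$.

After rescaling, user $1$ sees an $M\times M$ Gaussian channel. Its matrix has unit diagonal and off-diagonal entries of modulus at most $1/(2M)$, so its singular values are at least $1/2$. Its noises are independent with variances at most $(1+\kappa)/(J'g)$. User $1$ can therefore decode if
\[
\mu M\ln\Big(1+\frac{J'g}{4(1+\kappa)}\Big)>R ,
\]
which holds for some $\mu=R/[M(\ell-O(\ln\ell))]$. This stage takes a fraction $(M+1)\mu=o(1)$ of the slot.

Next, with probability $1-e^{-\Omega(\sqrt N)}$ there are $m=\lceil\sqrt N\rceil$ users $i$ with $|h'_{i1}|^2\ge(\bg/4)\ln N$. User $1$ sends the packet to the first $m$ of them in a fraction $O(1/\ln\ln N)$ of the slot. Fix $\theta$ with $R/C_{\rm erg}<\theta<1$. These $m$ users transmit in turn with independent Gaussian codebooks, each for a fraction $\theta/m$. For large $N$ all three stages fit in the slot. A remaining user $j$ decodes if
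\[
\frac\theta m\sum_i\ln(1+|h'_{ji}|^2)>R .
\]
The coefficients in this sum are independent of the choice of the $m$ users, so by Chebyshev's inequality the condition fails with probability $O(1/m)$.

Each user is thus served with probability at least $1-\delta_N$, where $\delta_N=O(N^{-1/2})$. Run the scheme on each arriving packet with probability $q/(1-\delta_N)$, and otherwise stay idle. This policy satisfies \eqref{E:qos} and has average BS airtime at most $\lambda q\mu/(1-\delta_N)$.
\end{proof}

For comparison, suppose that some user must decode the whole packet from the BS's signal alone, as in the Free-Base-Station algorithm of \cite{ET}. In the slots considered in the converse, this forces $\mu\ln(1+M^2g_+)\ge R$. Under the assumptions of Theorem \ref{T:ray}, any such policy therefore uses at least
\[
(1-o(1))\,M\Big(1+\frac{\ln J}{\ln\ln N}\Big)
\]
times the optimal BS airtime. On the other hand, when $M=J=1$ no form of cooperation improves on the airtime $\lambda qR/\ln\ln N$ to first order.

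\section{Conclusions}
For schedules fixed in advance, we approximated the capacity of an arbitrary Gaussian relay network, and its private-packet capacity region, to within a gap that counts active transmit antennas instead of nodes. Under independent Rayleigh fading and at rates below the ergodic link capacity, the same converse determines the optimal BS airtime to first order. Its reciprocal grows linearly with the number of BS antennas, logarithmically with the number of users that may transmit together, and doubly logarithmically with the population.

We do not know whether the term $K\ln|\sD|$ in Theorem \ref{T:cap} can be removed in general. Our converse also does not cover schedules that react to the packets or to the received signals.

\end{document}
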